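# Worst-case optimal seed set expansion with membership queries from a random seed

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose we know one member of a hidden community $C$ in a graph, and can ask an expert whether any given node belongs to $C$. How many questions must be wasted on non-members while collecting $k$ more members? Kloumann and Kleinberg showed that for a connected community and an arbitrary seed, the worst-case answer is the number $c$ of edges leaving $C$, however small $k$ is. Their experiments favored random seeds and communities with strong internal connections, and their bound reflects neither.

We determine the effect of both. Let $\rho=c/|C|$. From a uniformly random seed in any connected community, a local algorithm collects $k<|C|$ members with at most $k\rho$ wasted queries in expectation. No algorithm can guarantee fewer than $(k-1)\rho$. Adaptively reseeded PageRank can waste all $c$ queries on instances where $k\rho<3$. If the community is $\lambda$-edge-connected, the expected waste falls to $O(k\rho\min\{1,\log(2k)/\lambda\})$. We prove a matching lower bound, logarithm included, for large $k$, $\lambda\le k^{1/10}$ and $k^{-1/10}\le\rho\le k$.

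The algorithms rest on an exact symmetry of random depth-first search. In a graph of maximum degree three, the set explored on the way from one leaf to another has the same distribution in both directions.

**Keywords:** Seed set expansion, Membership queries, Random depth-first search

## 1. INTRODUCTION

A researcher studying a political movement, or a firm looking for customers, often needs only a modest number of members of a large group. She has a few examples, a network in which to look for more, and a costly way to check candidates. Kloumann and Kleinberg [13] separated this task of *collecting* members from the task of identifying the whole group. They also gave it a query model: the community $C$ is a connected set of nodes with $c$ outgoing edges, and an oracle reports whether a node belongs to it.

In this model, any algorithm that keeps querying neighbors of known members hears "no" at most $c$ times, and some instances force this many [13, Theorem 1]. But $c$ is the price of exploring the entire community. If $C$ has a million members and a hundred thousand outgoing edges, the bound says nothing useful about finding fifty members. One would hope to pay a proportional share of the price, which here is five wasted queries.

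**The present work: Three questions.** The experiments in [13] found that random seeds work better than high-degree ones, that performance improves with the ratio of internal to external edge density, and that PageRank beats the other heuristics tested. That paper ends by asking, among other things, whether PageRank is the right algorithm and what makes a seed set effective. We study these issues in its query model, with no generative assumption on the graph. What is a random seed worth? What is internal connectivity worth? And which algorithm obtains these gains?

**The present work: Summary of findings.** Write $\rho=c/|C|$. With one uniformly random seed in a connected community, the proportional share is always attainable. A local algorithm has expected waste at most $k\rho$ for every $k<|C|$, and even an algorithm that knows the whole graph cannot guarantee less than $(k-1)\rho$ (Theorem 3). Neither high-degree seeds nor PageRank admit such a guarantee (§2).

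The difficulty is congestion. Searches from different seeds must not converge on the same part of the community, since the boundary may be concentrated there. Random walks avoid congestion because they are reversible, but they can need order $k^2$ steps to see $k$ nodes. A search that never revisits a node is fast, but each of its moves depends on its entire past. We show that random depth-first search on graphs of maximum degree three nevertheless obeys an exact reciprocity law (Theorem 1), which takes the place of reversibility.

We then turn to $\lambda$-edge-connected communities, where a local algorithm achieves expected waste
$$O\!\left(k\rho\,\min\left\{1,\frac{\log 2k}{\lambda}\right\}\right)$$
without knowing $\lambda$, $c$ or $|C|$ (Theorem 6). For large $k$, $\lambda\le k^{1/10}$ and $k^{-1/10}\le \rho\le k$, this is optimal up to a constant factor, however large the community is relative to $k$ (Theorem 7). In this range, internal connectivity begins to help in the worst case only when it exceeds the order of $\log k$.

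## 2. SETUP: SEEDS, QUERIES, WASTE

**The model.** All graphs are finite, simple and undirected. For a set $C$ of nodes of $G$, let $\delta(C)$ be the set of edges with exactly one end in $C$, and put
$$c=|\delta(C)|,\qquad N=|C|,\qquad \rho=c/N.$$
We call $C$ connected, or $\lambda$-edge-connected, if $G[C]$ is.

An algorithm receives a seed set $S\subseteq C$ and adaptively queries a noiseless membership oracle. It *collects* a node of $C-S$ when the oracle confirms that node, and it must continue until it has collected $k\ge 1$ nodes. Its *waste* is the number of negative answers it receives. Expectations are over the seeds and the algorithm's coins.

An algorithm is *local* if it reads only the adjacency lists of known members and queries only their neighbors. Our query algorithms are local. Our lower bounds allow randomization, full knowledge of $G$, and queries anywhere.

**A first example: The seed matters.** Let $G$ consist of a center with $c+1\ge3$ legs, each a path on $N-1$ further nodes. Let $C$ be the center together with one uniformly random leg. Seeded at the center, which is the member of highest degree, any algorithm wastes at least $c/2$ queries in expectation before it finds the correct leg. This holds however large $N$ is.

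**A second example: The algorithm matters.** The best interactive method for collecting members in [13] queries the unqueried node of highest personalized PageRank, and reseeds with all known members after each answer.

Take a hub $o$ with $m$ triangles and $m$ cycles of length $\ell+1\ge4$ through it, disjoint except at $o$. Let $C$ be the union of the long cycles. Then $c=2m$ and $\rho<2/\ell$. Set $k=\ell+1$, so that $k\rho<3$.

Let $1-\beta\in(0,1)$ be the restart probability, and let $y(v)>0$ be the PageRank of $v$ divided by its degree. At a node that is not a known member, $y$ equals $\beta$ times its average over the neighbors. Each triangle node other than $o$ therefore has value $\beta y(o)/(2-\beta)$.

Now consider a long cycle with no known member except possibly $o$, and let $y^*$ be the maximum of $y$ on its other nodes. Those not adjacent to $o$ have value at most $\beta y^*$. So the maximum is attained next to $o$, and $y^*<\beta(y(o)+y^*)/2$. This gives $y^*<\beta y(o)/(2-\beta)$.

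All the nodes being compared have degree two. Thus, with or without degree normalization, PageRank queries all $2m$ non-members before it enters a new cycle. It must enter one to collect $k$ members, so its waste is $c$ from every seed.

## 3. RESULTS: RECIPROCITY FOR DEPTH-FIRST SEARCH

*Random depth-first search* on a graph $H$ gives each node an independent, uniformly random ordering of its incident edges. On first visiting a node, it scans the edges in that order and recursively visits each endpoint that is still unvisited.

A *leaf* is a node of degree at most one. For distinct nodes $s,t$ in one component, let $X(s,t)$ be the set of nodes that the search from $s$ visits up to and including $t$.

**THEOREM 1.** *Let $H$ have maximum degree at most three, and let $s,t$ be distinct leaves in the same component. Then $X(s,t)$ and $X(t,s)$ have the same distribution.*

**PROOF.** We may assume $H$ is connected. When the search reaches $t$, its recursion stack is a simple $s$–$t$ path. Fix such a path $P=(v_0,\dots,v_\ell)$.

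A *bridge* of $P$ is either a chord of $P$, or a component of $H-V(P)$ together with the edges joining it to $P$. Its *attachments* are the nodes of $P$ that it touches. The ends of $P$ have no edge outside $P$, and each interior node has at most one, which we call its *side edge*. So distinct bridges have disjoint sets of attachments. The *last* attachment of a bridge is the one nearest to $t$.

Call an attachment $v_i$ *eager* if its side edge precedes $v_iv_{i+1}$ in its ordering. These events are independent, and each has probability $1/2$. Call an attachment *bad* if it is eager and is not the last attachment of its bridge.

We first prove the following by induction on $i$. If none of $v_0,\dots,v_{i-1}$ is bad, then the search arrives at $v_i$ with stack $(v_0,\dots,v_i)$. At that moment it has visited exactly these nodes and the components whose last attachment is eager and precedes $v_i$.

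For the inductive step, suppose $v_i$ is not bad either.

- If $v_i$ is not an eager attachment, the search moves directly to $v_{i+1}$.
- If $v_i$ is the eager last attachment of a chord, the other end of the chord has been visited. Again the search moves to $v_{i+1}$.
- If $v_i$ is the eager last attachment of a component $K$, then $K$ is untouched and all its attachments have been visited. The search visits exactly $K$, returns to $v_i$, and moves to $v_{i+1}$.

Hence the stack at $t$ is $P$ if no attachment is bad. Conversely, let $v_i$ be the first bad attachment. By the induction, the search arrives at $v_i$ and then crosses its side edge to an unvisited node $w\ne v_{i+1}$. A path of unvisited nodes leads from $w$ through the bridge to a later attachment, and then along $P$ to $t$. So $t$ is reached during the recursive call at $w$, and the stack at $t$ is not $P$.

Let $\mathcal K$ be any set of components of $H-V(P)$, and let $a(K)$ be the number of attachments of $K$. Consider the event that the stack at $t$ is $P$ and that $X(s,t)=V(P)\cup\bigcup\mathcal K$. It prescribes the coin at the first attachment of each chord and the coins at all attachments of each component, and nothing else. Its probability is
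$$2^{-\#\{\text{chords of }P\}}\prod_{K}2^{-a(K)},\tag{1}$$
where the product is over all components of $H-V(P)$.

As $P$ and $\mathcal K$ vary, these events partition the probability space. Expression (1) is unchanged when $P$ is reversed, and the theorem follows. ∎

We use the theorem through a double count. Let $M$ and $T$ be disjoint sets of leaves of $H$. For $s\in M$, let $Z_k(s)$ be the number of nodes of $T$ that the search from $s$ visits while it has visited fewer than $k$ nodes of $M-\{s\}$.

**LEMMA 2.** *If $H$ has maximum degree at most three, then $\sum_{s\in M}\mathbb E\,Z_k(s)\le k|T|$.*

**PROOF.** Fix $t\in T$. Summing over those $s\in M$ in the component of $t$, its contribution is
$$\sum_{s}\Pr\big[|X(s,t)\cap M|\le k\big]=\sum_s\Pr\big[|X(t,s)\cap M|\le k\big].$$
The event on the right says that $s$ is among the first $k$ nodes of $M$ visited from $t$. In any run of the search from $t$, at most $k$ of these events occur. ∎

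## 4. RESULTS: CONNECTED COMMUNITIES

### 4.1 The algorithm

Define a graph $H(G,C)$ as follows.

- Replace each $v\in C$, with neighbors $u_1,\dots,u_d$ in $G$, by a path $v^*,(v,u_1),\dots,(v,u_d)$. The leaf $v^*$ is the *marker* of $v$.
- For each edge $uv$ inside $C$, join $(v,u)$ to $(u,v)$.
- For each edge $vu$ with $v\in C$ and $u\notin C$, join $(v,u)$ to a new leaf, called a *trap*.

Edges added in the last two steps are *cross edges*. The graph has maximum degree at most three, $N$ markers and $c$ traps.

The algorithm EXPAND$(s)$ runs random depth-first search on $H(G,C)$ from $s^*$, building the graph as it goes. Every node $(v,u)$ has exactly one cross edge, so its ordering can be drawn without knowing the status of $u$. When the search scans that cross edge, the algorithm queries $u$, unless it already knows the answer.

This algorithm is local. Each negative answer is followed at once by a visit to a new trap, and each visited marker belongs to a known member. From now on $Z_k(s)$ is the quantity in Lemma 2 for the search from $s^*$, with $M$ the markers and $T$ the traps. The waste incurred while confirming $k$ members other than $s$ is at most $Z_k(s)$. For every set $C$, connected or not,
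$$\sum_{s\in C}\mathbb E\,Z_k(s)\le kc.\tag{2}$$

### 4.2 What is a random seed worth?

**THEOREM 3.** *Let $C$ be connected, let $S$ be a uniformly random subset of $C$ of size $\sigma\ge1$, and let $1\le k\le N-\sigma$. Started at a uniformly random node of $S$, EXPAND has expected waste at most*
$$\frac{kc}{N-\sigma+1}.$$
*For one seed this is $k\rho$. Conversely, for all such $N,\sigma,k$ and every $c$, there is a graph on which each algorithm has expected waste at least $(k-1)c/(N-\sigma+1)$ for some connected community with these parameters.*

**PROOF.** The starting node $s$ is uniform in $C$. If run to completion, the search visits all $N-1$ other markers. Let $J$ be the position among them of the $k$th marker whose owner is not in $S$. The waste is at most $Z_J(s)$.

Given $s$ and the search, $S-\{s\}$ is a uniform $(\sigma-1)$-subset of $C-\{s\}$. So $J$ is independent of $s$ and the search. In a uniformly random ordering of $a$ items of one kind and $b$ of another, the expected number of the second kind before the $j$th of the first is $jb/(a+1)$. Hence
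$$\mathbb EJ=k+\frac{k(\sigma-1)}{N-\sigma+1}=\frac{kN}{N-\sigma+1}.$$
By (2), $\mathbb E Z_J(s)\le (c/N)\,\mathbb EJ$, which is the claimed bound.

For the converse, take a star with $N-1+c$ leaves. Let $C$ consist of the center and $N-1$ uniformly random leaves. Given $S$, there are $a\le N-\sigma$ member leaves outside $S$, and they are uniformly placed among the $a+c$ leaves outside $S$. Any adaptive order of queries therefore sees a uniformly random ordering of the labels. At least $k-1$ member leaves must be found, at an expected waste of at least $(k-1)c/(a+1)$. ∎

**Running time.** With one uniform seed, the expected number of nodes of $H(G,C)$ visited after $s^*$ is at most $4k\bar d$, where $\bar d$ is the average degree in $G$ of a member.

To see this, subdivide each of the at most $2N\bar d$ edges of $H(G,C)$ and hang a new leaf from its midpoint. The search on the new graph induces the original search. Given the induced search, each forward step is immediately preceded by a visit to the corresponding new leaf with probability $1/2$. Now apply Lemma 2 with $T$ the set of new leaves.

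### 4.3 What is feedback worth?

Without an oracle, we can run the search on $H(G,V(G))$ and list the owners of the first $k$ markers after $s^*$.

**COROLLARY 4.** *Let $G$ be connected with more than $k$ nodes, and let $s$ be uniform in a nonempty set $C$. The list lies entirely in $C$ with probability at least $1-k\rho$, and contains at most $\rho k(k+1)/2$ non-members in expectation. For a uniformly random arc of $N\ge k$ nodes in a cycle of length at least $2N$, every method without feedback makes at least $\rho k(k+1)/8$ errors in expectation.*

**PROOF.** Couple the searches on $H(G,V(G))$ and $H(G,C)$ until they first cross an edge of $\delta(C)$. An error among the first $j$ entries implies $Z_j(s)\ge1$. By (2) this has probability at most $j\rho$, which gives both guarantees.

On the cycle, $\rho=2/N$, and a node at distance $r$ from the seed is a non-member with probability $\min\{1,r/N\}$. The $j$th closest entry of any list has $r\ge j/2$. Summing over $j\le k$ gives the lower bound. ∎

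## 5. RESULTS: WELL-CONNECTED COMMUNITIES

### 5.1 What is internal connectivity worth?

If a community has many redundant internal edges, we can ignore most edges of the graph and still move around inside it. For an integer $\lambda\ge 1$, call a nonempty set $A$ *$(\lambda,k)$-cohesive* if every nonempty $X\subseteq A$ with $|X|\le k$ has at least $\lambda$ edges to $A-X$. Every $\lambda$-edge-connected set with more than $k$ nodes has this property.

Let $G_p$ retain each edge of $G$ independently with probability $p$. The next lemma, proved in the appendix, gives a sufficient sampling rate that does not depend on $|A|$.

**LEMMA 5.** *Let $A$ be $(\lambda,k)$-cohesive and put $p_0=6\ln(2k)/\lambda$. For every $s\in A$ and $p\in[0,1]$, the component of $s$ in $G_p[A]$ has at most $k$ nodes with probability at most $2e^{1-p/p_0}$.*

**THEOREM 6.** *There is a local algorithm, given only $k$ and one seed, with the following guarantee. If the seed is uniform in a $(\lambda,k)$-cohesive set $A\subseteq C$, the expected waste is at most*
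$$\frac{kc}{|A|}\,\min\left\{2,\frac{65\ln(2k)}{\lambda}\right\}.$$
*In particular, for a uniform seed in a $\lambda$-edge-connected community with more than $k$ nodes, it is $O(k\rho\min\{1,\ln(2k)/\lambda\})$.*

**PROOF.** The algorithm works in stages, indexed by a rate $p$ that starts at $2^{-\lceil\log_2\deg s\rceil}$ and doubles up to $1$. Stage $p$ runs EXPAND$(s)$ in a fresh, independent copy of $G_p$, sampled as adjacency lists are read. The algorithm halts once it has collected $k$ members in total. If the search ends first, the next stage begins.

A stage certainly finishes the task if the component of $s$ in $G_p[A]$ has more than $k$ nodes. By cohesion this holds for $p=1$.

Put $f(p)=\min\{1,2e^{1-p/(2p_0)}\}$. For each fixed $s\in A$, stage $p$ is executed with probability at most $f(p)$. For the first stage this holds because $p\le1/\deg s\le1/\lambda\le p_0$, so that $f(p)=1$. For later stages it follows from Lemma 5 applied to stage $p/2$.

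Let $w_p(s)$ be the expectation of $Z_k(s)$ in $H(G_p,C)$. The set $C$ has $pc$ outgoing edges in $G_p$ on average, so (2) gives $\sum_{s\in A}w_p(s)\le kpc$. The randomness of a stage is independent of whether that stage is executed. Since $f$ is nonincreasing, the expected waste is at most
$$\frac1{|A|}\sum_{p\in\{1,\frac12,\frac14,\dots\}}f(p)\sum_{s\in A}w_p(s)\;\le\;\frac{kc}{|A|}\sum_p p f(p)\;\le\;\frac{2kc}{|A|}\int_0^1 f(x)\,dx .$$
The integral is at most $1$. It is also at most $\int_0^\infty f=2p_0(2+\ln2)$, and $24(2+\ln 2)<65$. ∎

For example, suppose $G$ is $d$-regular and $C$ is $\Omega(d)$-edge-connected. The waste per member is then $O(\phi\log 2k)$, where $\phi=c/(dN)$ is the fraction of the members' edge ends that lead outside.

### 5.2 Is the logarithm necessary?

It is, even when we want only a tiny fraction of the community.

**THEOREM 7.** *There are absolute constants $\kappa>0$ and $k_0$ for which the following holds. Let $k\ge k_0$, $1\le\lambda\le k^{1/10}$ and $L\ge1$ be integers, and let $k^{-1/10}\le r\le k$. There is a graph $G$ and a distribution on $\lambda$-edge-connected communities, each with $2Lk\le |C|\le7Lk$ and $\rho\le r$, on which every algorithm given $G$ and one uniform seed has expected waste at least*
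$$\kappa\,kr\,\min\left\{1,\frac{\ln k}{\lambda}\right\}.$$

The community will look like a family tree with many generations of equal size. A searcher cannot tell a childless node from one whose child it has overlooked, and each overlooked child takes all its descendants with it. To retain a constant fraction of the population, the searcher must inspect many nodes so thoroughly that the chance of overlooking a child is polynomially small.

**PROOF.** Throughout, $k$ is sufficiently large. Set
$$h=\lfloor k^{1/8}\rfloor,\quad W=h^3,\quad q=\left\lceil\frac{2k}{Wh}\right\rceil,\quad D=\left\lfloor\frac{rq}2\right\rfloor,\quad \ell=\lceil\log_2(WD^\lambda)\rceil .$$
Then $2k\le qWh\le3k$, $q\ge2\sqrt k$, $D\ge k^{2/5}-1$ and $\ell=O(\lambda\log k)$. Consequently
$$\lambda(\lambda+1)(\ell+1)\le\min\{q,D\}.\tag{3}$$

**Step 1: A module.** A *block* is a clique on $q$ nodes, and a *joint* is a clique on $\lambda+1$ nodes. To *link* two cliques is to put a matching of $\lambda$ edges between them.

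A module has a *root clique* $R$ on $\lfloor k/2\rfloor$ nodes, and $h$ layers of blocks. Each block carries a label in $[W]$. Layer 1 has one block of each label, linked to $R$. A block $B$ in layer $i<h$ has a *child* $(B,I,j)$ in layer $i+1$, with label $j$, for each $\lambda$-subset $I\subseteq[D]$ and each $j\in[W]$.

Such a block $B$ also has $D$ *ports*. Port $a$ is a rooted binary tree of joints, of depth at most $\ell$, with adjacent joints linked. It has one leaf for each child $(B,I,j)$ with $a\in I$, and that leaf is linked to the child. The root of the port is joined to $B$ by a single edge. The $\lambda$ root-to-leaf paths that lead to a child are its *cables*.

The blocks of layer $h$ with label 1 are the *exits*. Let $\mathcal E$ be the set of exits.

**Step 2: A random piece of a module.** Let $B_{1,1},\dots,B_{1,W}$ be the blocks of layer 1. For $i<h$, a *cell* of layer $i$ is a pair $(\pi,I)$, with $\pi\in[W]$ and $I$ a $\lambda$-subset of $[D]$. There are $Q=W\binom D\lambda$ cells in each layer.

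For each $i<h$ and $j\in[W]$ independently, choose a uniform cell $(\pi,I)$ of layer $i$ and set $B_{i+1,j}=(B_{i,\pi},I,j)$. The *piece* consists of $R$, the $Wh$ blocks $B_{i,j}$, and their cables. It contains exactly one exit, $B_{h,1}$, which is uniform in $\mathcal E$.

A cut of the piece with fewer than $\lambda$ edges cannot split a clique or separate linked cliques. So it keeps each block together with its cables. These cables meet the parent block in $\lambda$ distinct edges, so the cut cannot separate a block from its parent either. Hence the piece is $\lambda$-edge-connected.

By (3), a block and its cables have at most $2q$ nodes. They send at most $D+\lambda^2(\ell+1)\le2D$ edges to nodes of the module outside the piece. So the piece has between $2k$ and $7k$ nodes, and its ratio of outgoing edges to nodes is at most $2D/q\le r$.

**Step 3: The graph and the community.** The graph $G$ has one module for each point of the grid $[L]^{\mathcal E}$. If two points are adjacent in direction $e\in\mathcal E$, we link their copies of the exit $e$.

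Choose a uniform direction $e$ and a uniform grid line in that direction. In each of the $L$ modules on the line, independently draw a piece conditioned on $B_{h,1}=e$. Let $C$ be the union of these pieces. The links between modules join the pieces together and add no outgoing edges. So $C$ is $\lambda$-edge-connected, $2Lk\le|C|\le7Lk$ and $\rho\le r$.

Fix a point $x$ and a seed $s$ in its root clique, and condition on $x$ lying on the line. The direction $e$ is still uniform, so the piece in $x$ has the unconditioned law of Step 2. We will bound the conditional expected waste from below by a number $w$ that does not depend on $x$ or $s$.

This suffices. Each member is the seed with probability at least $1/(7Lk)$, and $L\lfloor k/2\rfloor$ members lie in root cliques. The overall expected waste is therefore at least $w/15$.

**Step 4: From queries to probes.** We simulate the algorithm while maintaining a set of *exposed* blocks of the piece in $x$, initially those of layer 1. To *probe* port $a$ of an exposed block $B$ is to expose all blocks $(B,I,j)$ of the piece with $a\in I$. A probe is *empty* if it exposes no new block.

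A query to a node $v$ of module $x$ is handled as follows.

1. If $v$ lies in $R$, in an exposed block, or in a cable of an exposed block, answer yes.
2. Otherwise, follow the chain of blocks from layer 1 to the block that contains $v$ or owns the port containing $v$. Let $B$ be the last exposed block on this chain. If $v$ lies in a port of $B$, probe that port. If not, probe any port $a\in I$, where $(B,I,j)$ is next on the chain.
3. If the probe is empty, answer no. Otherwise return to 1.

The answer no is correct, because if $v$ were a member the probe would have exposed a new block.

We halt when the algorithm has collected $k$ members or when $B_{h,1}$ is exposed. A node in another module $x'$ can be a member only if $x'$ differs from $x$ in exactly one coordinate $e'$ and $B_{h,1}=e'$. So if the points differ in several coordinates, we answer no. Otherwise we run the procedure above on a node of exit $e'$ in module $x$. Either the simulation halts, or the procedure answers no, which is then correct for the original query too.

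Each empty probe ends a wasted query, and at most $Wh$ probes are nonempty. Therefore
$$\text{waste}\ \ge\ \#\text{probes}-Wh.\tag{4}$$

**Step 5: One generation.** Say that a cell $(\pi,I)$ of layer $i$ is *covered* once some port $a\in I$ of $B_{i,\pi}$ has been probed. At the halt, let $\mu_i$ be the fraction of cells of layer $i$ that are covered. Let $F_i$ be the fraction of $B_{i,1},\dots,B_{i,W}$ that are exposed. Then $\mu_i\le F_i$, and $B_{i+1,j}$ is exposed exactly when its chosen cell is covered. We claim that
$$\mathbb EF_{i+1}\le\mathbb E\mu_i+2/\sqrt W\qquad(i<h).\tag{5}$$

Fix the algorithm's coins and the choices of cells in all other layers. List the cells of layer $i$ in the order in which they are covered. Break ties by a fixed order, and put the uncovered cells last in that fixed order.

Each entry of the list is determined by which labels chose each of the earlier entries. So the $W$ chosen cells can be reconstructed from their $W$ positions in the list. The map from choices to positions is thus a bijection onto $[Q]^W$, and the positions are independent and uniform in $[Q]$.

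Now $F_{i+1}$ is the fraction of these positions that are at most $\mu_iQ$. The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that the empirical distribution function of $W$ independent, identically distributed samples differs from the true one by more than $\eta$, in supremum norm, with probability at most $2e^{-2W\eta^2}$. Integrating over $\eta$ bounds the expected deviation by $2/\sqrt W$. This proves (5).

**Step 6: Many blocks are exposed.** We next show that
$$\sum_{i<h}\mathbb EF_i\ge h/25.\tag{6}$$

Suppose first that, with probability at least $1/2$, the simulation halts without exposing $B_{h,1}$. On this event, at least $k/2$ collected members lie in exposed blocks and their cables. So at least $k/(4q)\ge Wh/12$ blocks are exposed. The sum in (6) is then at least $\frac12(h/12-1)\ge h/25$.

Otherwise $B_{h,1}$ is exposed with probability at least $1/2$. The position of its cell is at most $Q/4$ with probability at most $1/4$. So $\mu_{h-1}\ge1/4$ with probability at least $1/4$, and $\mathbb EF_{h-1}\ge\mathbb E\mu_{h-1}\ge1/16$. By (5) and $\mu_i\le F_i$, we have $\mathbb EF_i\ge1/16-2/\sqrt h$ for all $i<h$. This again gives (6).

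**Step 7: Many exposed blocks are probed heavily.** For an exposed block $B$ in a layer $i<h$, let $t_B$ be the number of its ports that were probed. The uncovered fraction of its cells is
$$u_B=\binom{D-t_B}{\lambda}\Big/\binom D\lambda .$$
Summing over these blocks and telescoping with (5),
$$\mathbb E\sum_Bu_B=W\sum_{i<h}\mathbb E(F_i-\mu_i)\le W\left(1+\frac{2h}{\sqrt W}\right)\le2W.$$
So in expectation at most $2W\sqrt h$ of them have $u_B\ge h^{-1/2}$. By (6), in expectation at least $Wh/26$ of them have $u_B<h^{-1/2}$.

If $t_B\le D/4$, then since $\lambda\le D/2$,
$$u_B\ge(1-2t_B/D)^\lambda\ge e^{-4\lambda t_B/D}.$$
Hence $u_B<h^{-1/2}$ implies $t_B\ge\frac D8\min\{1,(\ln h)/\lambda\}$. By (4), the conditional expected waste is at least
$$w=Wh\left(\frac D{208}\min\left\{1,\frac{\ln h}\lambda\right\}-1\right).$$
Finally, $D/\lambda\to\infty$ as $k\to\infty$, while $WhD\ge kr/2$ and $\ln h\ge(\ln k)/9$. The theorem follows. ∎

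## 6. RELATED WORK

The query model and the objective come from Kloumann and Kleinberg [13]. Their bound of $c$ is the closest earlier guarantee we know for this objective on arbitrary graphs. The star in Theorem 3 is a randomized form of their tight example. Later analyses of seed expansion explain the success of PageRank and its variants under block models and related random models [11, 14, 15]. Those results concern rankings without feedback and are consistent with our worst-case example.

Local graph partitioning also gives guarantees for most seeds in a target set. Spielman and Teng [19] and Andersen, Chung and Lang [2] average over the seed to bound the mass that a diffusion loses across the boundary. Lemma 2 follows that idea, with Theorem 1 replacing reversibility. This literature, including flow-based methods such as [7], chiefly seeks an output of low conductance and has no oracle.

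Active learning on graphs aims to recover or predict the whole labeling [1, 5, 6], and recent work treats adversarially corrupted graphs [4]. Active search [9] shares the goal of collecting positives, but works with a Bayesian model of the labels.

The closest precursor of Theorem 1 is due to Gladkov and Pak [10]. They study the same random search on graphs of maximum degree three and prove that, from one leaf, each of two other leaves is equally likely to be found first. They also suggest degree reduction for general graphs. Their symmetry exchanges two targets and fixes the start. Ours exchanges the start with the target, which is what permits averaging over seeds.

Petručeņa [18] uses this search on graphs with marked leaves to study exploration with fatal vertices. On trees, Theorem 1 amounts to reversing a random Euler tour. Related reversal symmetries appear in search games on mazes [8] and in kinetic walks that trace planar percolation boundaries [20]. We have not found the general statement in earlier work.

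It is classical that an $n$-node $\lambda$-edge-connected graph is likely to stay connected when its edges are sampled at a sufficiently large rate of order $(\log n)/\lambda$ [12, 16]. Lemma 5 is a local version of this fact. Its proof uses the splitting along sparse cuts of Benczúr and Karger [3].

## 7. CONCLUSION

With a random seed and a membership oracle, a fraction of a connected community can be collected for the same fraction of the $c$ wasted queries that exploring all of it may cost. Internal edge connectivity $\lambda$ above the order of $\log k$ saves a further factor of order $\lambda/\log k$. In the range of Theorem 7, no more can be guaranteed.

These are worst-case statements, and we have not tested whether EXPAND improves on PageRank in real networks. An algorithm can alternate between independent runs of the two, switching after each negative answer. Its waste is then at most one more than twice that of the better run.

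Three questions remain open. Our guarantees hold in expectation for each $k$, and we do not know whether a single run keeps its waste at $O(k\rho)$ for all $k$ at once with constant probability. The optimal dependence on $\lambda$ outside the range of Theorem 7 is also unknown. Finally, one would like sharp bounds for an expert who makes mistakes or answers in batches.

## APPENDIX

### A. PROOF OF LEMMA 5

The bound is trivial for $p\le p_0$, so assume $p_0<p\le1$. All edges below are edges of $G[A]$. Let $K_p$ be the component of $s$ at rate $p$.

**A standard estimate.** Suppose every cut of an $n$-node graph has at least $\nu$ edges. Then its sample at rate $p_0$ is disconnected with probability at most $(n-1)e^{-p_0\nu/2}$.

To see this, insert each edge at an independent exponential time of rate one. While there are $j\ge2$ components, at least $j\nu/2$ edges join distinct components. So the expectation of $j-1$ at time $t$ is at most $(n-1)e^{-t\nu/2}$. Take $t=-\ln(1-p_0)\ge p_0$.

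**Splitting a candidate component.** Fix $X\subseteq A$ with $s\in X$ and $|X|\le k$. Let $b\ge\lambda$ be the number of edges from $X$ to $A-X$. Starting from $X$, repeatedly split any part whose induced subgraph has a cut with fewer than $\lambda/3$ edges.

Suppose this ends with $m$ parts. At most $(m-1)\lambda/3$ edges join different parts, and by cohesion each part has at least $\lambda$ outgoing edges. Thus $m\lambda\le b+2(m-1)\lambda/3$, which gives $m\le3b/\lambda$.

By the standard estimate with $\nu=\lambda/3$, all parts are internally connected at rate $p_0$ with probability at least $1-ke^{-p_0\lambda/6}=1/2$.

**Comparing the two rates.** Let $g_p$ be the probability that $G_p[X]$ is connected. Let $g'_p$ be the probability that it is connected after each part is contracted to a node. Clearly $g_p\le g'_p$. Edges within parts and edges between parts are independent, so $g_{p_0}\ge g'_{p_0}/2$.

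Put $x=p/p_0$. A sample at rate $p_0$ is obtained from one at rate $p$ by keeping each edge with probability $1/x$. A given spanning tree of the contracted graph survives this with probability $x^{-(m-1)}$, so $g'_{p_0}\ge x^{-(m-1)}g'_p$. Together these inequalities give $g_p\le2x^{3b/\lambda}g_{p_0}$.

Now $\Pr[K_p=X]=g_p(1-p)^b$ and $(1-p)/(1-p_0)\le e^{-(p-p_0)}$. Therefore
$$\Pr[K_p=X]\le2\left(x^3e^{-(x-1)p_0\lambda}\right)^{b/\lambda}\Pr[K_{p_0}=X].$$
Since $x^3\le e^{3(x-1)}$ and $p_0\lambda\ge6\ln2>4$, the expression in parentheses is at most $e^{1-x}\le1$. As $b\ge\lambda$, we obtain
$$\Pr[K_p=X]\le2e^{1-x}\Pr[K_{p_0}=X].$$
The events $K_{p_0}=X$ are disjoint, so summing over $X$ proves the lemma. ∎
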